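# Randomized complexity of convex systems with error bounds in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations of a function and a subgradient are needed to solve a convex system that has a global error bound. Suppose that the residual is 1-Lipschitz on an $n$-dimensional normed space, that a solution lies in the unit ball, and that an error bound constant $\gamma>1$ is known. Put $L=\log_2(1/\varepsilon)$. With the space and $\gamma$ fixed, the least worst-case expected number of evaluations with which a randomized method reaches residual $\varepsilon$ is asymptotic to $nL/\log_2L$. For weak sharp minima with unknown optimal value, it is asymptotic to $(n+1)L/\log_2L$. Thus linear convergence is not optimal in any finite dimension. The speed-up takes effect once $L$ exceeds a fixed power of $2n\log_2(2\gamma)$. For systems in fixed dimension, a deterministic method attains the same order.

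**Keywords:** error bounds, constrained convex system, weak sharp minima, oracle complexity, superlinear convergence.

## 1. Introduction

Given normed spaces $X$ and $Y$, a closed convex set $C\subset X$, a mapping $S\colon X\rightrightarrows Y$ with convex graph and a point $\bar y\in Y$, consider the problem of finding a point of
$$M=C\cap S^{-1}(\bar y). \tag{1}$$
A global error bound for (1) is an inequality
$$d(x,M)\le\gamma\max\{d(x,C),d(\bar y,S(x))\}\quad\text{for all }x\in X. \tag{2}$$
If (2) holds and $M$ is closed, then $M$ is the set of minimizers of a convex 1-Lipschitz residual $f$ which, after a change of $\gamma$, satisfies
$$d(x,M)\le\gamma\,(f(x)-f_*)\quad\text{for all }x\in X,\qquad f_*=\min f \tag{3}$$
(see Section 4). For a system, $f_*=0$. When $f_*$ is not prescribed, (3) says that $M$ is a set of weak sharp minima in the sense of Burke and Ferris (1993).

Hoffman (1952) proved (2) for linear inequalities. Song (2007) and Zheng and Ng (2007) characterized it in arbitrary Banach spaces through tangent and normal cones. One purpose of such criteria is the convergence analysis of numerical methods. We ask what the best rate of convergence is that an error bound, with no further regularity, can guarantee. Write $L=\log_2(1/\varepsilon)$, where $\varepsilon$ is the required accuracy.

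The classical guarantee is a linear rate. In a Hilbert space, the method of Polyak (1969) needs $O(\gamma^2L)$ evaluations of $f$ and a subgradient. This is optimal when the dimension is unrestricted (Nemirovskii and Nesterov, 1985; see Wang, 2025, for exact minimax results). In dimension $n$, the centre of gravity method needs $O(nL)$ evaluations even without an error bound (Nemirovskii and Yudin, 1983).

Faster rates are known in special cases. For one variable, Radzik (1992) obtained bounds of the type $L/\log L$ for Newton's method by comparing the decrease of the residual with that of the slope. In several variables, Charisopoulos and Davis (2024) gave a superlinearly convergent method for sharp problems under a semismoothness assumption with a Hölder remainder. That assumption holds for semialgebraic functions, but it does not follow from convexity and (3). We know of no worst-case bound $o(L)$ for the whole class (3) when $n\ge2$.

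In this paper we find the randomized complexity of this class, including its leading constant. For every $n$-dimensional normed space and every $\gamma>1$, it is asymptotic to
$$\frac{nL}{\log_2L}\quad\text{if }f_*\text{ is known},\qquad \frac{(n+1)L}{\log_2L}\quad\text{if it is not}.$$
Neither the norm nor $\gamma$ enters these expressions. For $\gamma\ge6n$ they are correct within a factor of two as soon as $L$ exceeds a fixed, although large, power of $2n\log_2(2\gamma)$.

The idea is as follows. The level sets of $f$, rescaled about a solution, can only grow as the level decreases, and the error bound limits their total growth in volume. Hence $f$ is almost conical at most scales. At such a scale, the linearizations at $n$ suitably randomized points locate the apex with a relative error of roughly $1/L$.

We also give a deterministic method of order $L/\log L$ for systems. Finally, we show that the order returns to at least $L$ for Hölder error bounds and in infinite-dimensional Banach spaces, provided the error bound constant is not too small.

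## 2. Notations and basic results

All spaces are real and nonzero, and $\log$ means $\log_2$. We write $B_X$ for the closed unit ball, $B(x,r)$ for $x+rB_X$, and $B$ for the Euclidean unit ball. The symbol $\mathbf E$ denotes expectation.

For $\gamma\ge1$, let $\mathcal F_1(X,\gamma)$ be the class of convex 1-Lipschitz functions $f\colon X\to\mathbb R$ whose set $M$ of minimizers meets $B_X$ and satisfies (3). Let $\mathcal F_0(X,\gamma)$ be the subclass with $f_*=0$. Put $\bar f=f-f_*$.

A *query* at $x$ returns $f(x)$ and some $g\in\partial f(x)$. The affine function $\ell=f(x)+\langle g,\cdot-x\rangle$ is called the *cut* at $x$. As usual, the oracle is defined for all continuous convex functions and is local, that is, its answer depends only on the germ of $f$ at $x$. A method chooses each query from the earlier answers and a random seed. It may depend on $X$, $\gamma$ and $\varepsilon$. All rules are assumed measurable.

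For $j=0,1$, let $N_j(X,\gamma,\varepsilon)$ be the infimum over methods of the supremum over $f\in\mathcal F_j(X,\gamma)$ of the expected number of queries up to the first one with $\bar f(x)\le\varepsilon$. When $\dim X=n$, we treat both problems together: the pair $(N,\nu)$ stands for either $(N_0,n)$ or $(N_1,n+1)$. We assume $L\ge4$ and put
$$T=2n\log(2\gamma)\log L.$$

We use three known procedures in Euclidean $\mathbb R^n$.

**(A)** A convex 1-Lipschitz function can be minimized to accuracy $\delta$ over a given compact convex set of diameter $R$ with $O(n\log(2+R/\delta))$ queries (Nemirovskii and Yudin, 1983).

**(B)** Let $K=-K$ be a convex body given by a separation oracle, with $rB\subset K\subset RB$. An ellipsoid $E=-E$ with $E\subset K\subset2n^2E$ can be found with a number of calls polynomial in $n$ and $\log(R/r)$ (Grötschel, Lovász and Schrijver, 1988, Section 4.6).

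**(C)** Let $K$ be a convex body given by a membership oracle, with $B\subset K\subset RB$. A point whose law is within total variation $\delta$ of the uniform law on $K$ can be generated with a number of calls polynomial in $n$, $R$ and $1/\delta$ (Dyer, Frieze and Kannan, 1991; Kannan, Lovász and Simonovits, 1997).

The first lemma is standard.

**LEMMA 1** *Let $K=-K$ be a convex body in $\mathbb R^n$, let $0\ne v\in K$, and let $K|v^\perp$ be the projection of $K$ onto $v^\perp$. Then*
$$2\|v\|\operatorname{vol}_{n-1}(K|v^\perp)\le n\operatorname{vol}K.$$
*If $K'=-K'\subset K$ is another convex body, then $K\subset n(\operatorname{vol}K/\operatorname{vol}K')K'$.*

*Proof.* The Steiner symmetral of $K$ along $v$ contains the double cone with base $K|v^\perp$ and vertices $\pm v$. This gives the inequality. Now let $v\in\operatorname{bd}K'$ and $\lambda v\in K$, $\lambda>0$. The chords of $K'$ parallel to $v$ have length at most $2\|v\|$, so $\lambda\operatorname{vol}K'\le2\lambda\|v\|\operatorname{vol}_{n-1}(K|v^\perp)\le n\operatorname{vol}K$. ■

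The next lemma removes a variable whenever the solution set is seen to contain a segment.

**LEMMA 2** *Let $f$ be convex and 1-Lipschitz on Euclidean $\mathbb R^n$ and satisfy (3). Suppose that $l=\|x_1-x_2\|>0$ and $\gamma\bar f(x_i)\le l/4$ for $i=1,2$. Let $x_0=(x_1+x_2)/2$, let $\Pi$ be the hyperplane through $x_0$ orthogonal to $x_1-x_2$, and let $D=B(x_0,2l)$. Then*
$$f_1=\tfrac12\big(f+d(\cdot,D)\big)\big|_\Pi$$
*is convex and 1-Lipschitz, has minimum $f_*/2$, and satisfies (3) with constant $104\gamma$. In particular, $\bar f\le2\bar f_1$ on $\Pi$ and $\bar f_1(x_0)\le\max_i\bar f(x_i)$.*

*Proof.* Choose $z_i\in M$ with $\|z_i-x_i\|\le l/4$. These points lie in $B(x_0,l)$, on opposite sides of $\Pi$ and at distance at least $l/4$ from it. Hence $M\cap D\cap\Pi$ is nonempty and is the set of minimizers of $f_1$.

Let $x\in\Pi$, let $z$ be its nearest point in $M$, and put $a=d(z,D)$. The point $z'=z+\frac a{a+l}(z_1-z)$ belongs to $M\cap D$, and $\|z-z'\|\le3a$. Therefore
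$$\|x-z'\|\le4d(x,M)+3d(x,D)\le8\gamma\bar f_1(x).$$
One of the segments $[z',z_i]$ meets $\Pi$, say at $z''$. It has length at most $3l$, so $\|z'-z''\|\le12\,d(z',\Pi)$. Thus $\|x-z''\|\le13\|x-z'\|\le104\gamma\bar f_1(x)$. ■

The last two lemmas serve the lower bounds. Let $\dim X=n$ and let $A\subset B_{X^*}$ be a finite set such that
$$p(x):=\max_{a\in A}\langle a,x\rangle\ge\|x\|/\lambda\quad\text{for all }x\in X. \tag{4}$$
Such a set exists for every $\lambda>1$. Put $m=\binom{|A|}{\nu-1}$. Let $\Omega=X\times\{0\}$ if $\nu=n$, and $\Omega=X\times\mathbb R$ if $\nu=n+1$. Let $\Omega_1=\Omega\cap(B_X\times[-1,1])$.

**LEMMA 3** *Let $\omega=(y,b)$ be uniformly distributed on $\Omega_1$. Suppose that a deterministic method receives, at each query, the germ of $F_\omega=p(\cdot-y)+b$. The probability that one of its first $\nu$ queries lies in $B(y,\tau)$ is at most $m\nu^2\tau$.*

*Proof.* The case $\nu=1$ is immediate, so let $\nu\ge2$. Define linear forms on $\Omega$ by $\tilde a(\omega)=\langle a,y\rangle-b$. By (4) they span $\Omega^*$, and
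$$F_\omega(x)=\max_{a\in A}\{\langle a,x\rangle-\tilde a(\omega)\}.$$
At most $m$ hyperplanes $W\subset\Omega^*$ are spanned by such forms. The annihilator of $W$ is spanned by a vector $v=(v_1,v_2)$ with $v_2=\langle a,v_1\rangle$ for some $a\in A$. We may take $\|v_1\|=1$, and then $v\in\Omega_1$.

Let $x_i$ be the queries of the method. Let $x_i^W$ be its queries when the maximum is taken only over $\tilde a\in W$. As a function of $\omega$, the point $x_i^W$ is constant on lines parallel to $v$. If all forms active at $x_1,\dots,x_{i-1}$ belong to $W$, then $x_i=x_i^W$.

Let $U_i$ be the span of the forms active at $x_1,\dots,x_i$. If $\dim U_i\ge\dim U_{i-1}+2$, two forms $\tilde a,\tilde a'$ active at $x_i$ are independent modulo $U_{i-1}$. Some $W$ then contains $U_{i-1}$ and $\tilde a'$ but not $\tilde a$, and
$$(\tilde a-\tilde a')(\omega)=\langle a-a',x_i^W\rangle.$$
This equation holds at only one point of each line parallel to $v$, so it has probability zero.

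Almost surely, then, $U_{\nu-1}$ lies in some $W$, and $x_i=x_i^W$ for all $i\le\nu$. For fixed $W$ and $i$, the event $\|x_i^W-y\|\le\tau$ meets each line $\omega+\mathbb Rv$ in a parameter interval of length at most $2\tau$. By Lemma 1 its probability is at most $\nu\tau$. Summing over $W$ and $i$ completes the proof. ■

We now nest copies of this problem, as in the classical lower bounds of Nemirovskii and Yudin (1983) and Braun, Guzmán and Pokutta (2017). To preserve an error bound, we must allow the slopes to change very slowly.

Fix an integer $q\ge1$ and numbers $\theta\in(0,1/2]$, $\tau\in(0,1]$. Put
$$\rho=\frac{\theta\tau}{16\lambda},\qquad r_k=\tfrac12\rho^{k-1},\qquad\alpha_k=(1-\theta)^{k-1}.$$
Let $\omega_k=(\xi_k,\beta_k)$, $1\le k\le q$, be independent and uniform on $\Omega_1$. Set $y_k=\sum_{j\le k}r_j\xi_j$, $b_k=\sum_{j\le k}\alpha_jr_j\beta_j$ and $z=y_q$. Define
$$\varphi_k(x)=\alpha_k\big(p(x-y_k)-4r_{k+1}\big)+b_k\quad(k\le q),\qquad\varphi_{q+1}(x)=\alpha_{q+1}p(x-z)+b_q,$$
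and let $f=\max_{k\le q+1}\varphi_k$.

**LEMMA 4** *The function $f$ is convex and 1-Lipschitz. Its only minimizer is $z\in B_X$, and $f_*=b_q$, which is zero when $\nu=n$. For every method, the expected number of queries needed to reach $\bar f\le(\rho/2)^q$ is at least $q\nu(1-m\nu^2\tau)$.*

*Proof.* We have $\|z\|\le2r_1=1$, $\|z-y_k\|\le2r_{k+1}$ and $|b_q-b_k|\le2\alpha_kr_{k+1}$. Hence
$$\alpha_k\big(p(x-z)-8r_{k+1}\big)\le\varphi_k(x)-b_q\le\alpha_kp(x-z). \tag{5}$$
This proves the assertions about $f$.

If $k\le q$ and $\|x-y_k\|>\tau r_k$, then
$$p(x-z)>\tau r_k/(2\lambda)=8r_{k+1}/\theta.$$
By (5), $\varphi_k(x)>\varphi_j(x)$ for all $j>k$, so $f=\max_{j\le k}\varphi_j$ near $x$. Also $\bar f(x)\ge\alpha_{q+1}p(x-z)>(\rho/2)^q$.

By conditioning on the seed, we may assume that the method is deterministic. Put $i_0=1$, and let $i_k$ be the first index $i\ge i_{k-1}$ for which the query $x_i$ lies in $B(y_k,\tau r_k)$. No query before the $i_q$-th reaches the required accuracy, so we may assume that $i_q$ is almost surely finite.

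The run up to the choice of $x_{i_{k-1}}$ depends only on $\omega_1,\dots,\omega_{k-1}$. Condition on these. Since
$$\varphi_k(y_{k-1}+r_ku)=\alpha_kr_kF_{\omega_k}(u)+b_{k-1}-4\alpha_kr_{k+1},$$
the answers with indices in $[i_{k-1},i_k)$ can be computed from germs of $F_{\omega_k}$. Lemma 3 gives $i_k-i_{k-1}\ge\nu$ with probability at least $1-m\nu^2\tau$. It remains to sum over $k$. ■

## 3. Main results

We begin with the upper bound.

**THEOREM 1** *There is an absolute constant $c$ with the following property. If $\dim X=n$, $\gamma\ge1$ and $L\ge T^c$, then*
$$N(X,\gamma,\varepsilon)\le\frac{\nu L}{\log L}\Big(1+c\,\frac{\log T}{\log L}\Big).$$

*Proof.* By John's theorem we may assume that $X$ is Euclidean, at the price of replacing $\gamma$ by $\sqrt n\,\gamma$. Of the condition $M\cap B_X\ne\emptyset$ we keep only its consequence $\bar f(0)\le1$.

We use integers $\kappa\ge100n^2$ and $J\ge\kappa$, and a number $\rho\in[1/L,1/2]$, to be chosen at the end. Put
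$$P=\kappa^{17},\quad\sigma=\kappa^{-24},\quad\zeta=\kappa^{-28},\quad\beta=\kappa^{-29},\quad\eta=\kappa^{-31}\rho,\quad\Delta=\kappa^{-53}\rho.$$
For a subgradient $g$, let $\tilde g=g$ if $\nu=n$, and $\tilde g=(g,-1)$ if $\nu=n+1$.

**(a) The method.** A *phase at level $t$* receives a point $y$ with $\bar f(y)\le t$ and returns a point with $\bar f\le t':=\rho^Jt$. The first phase has $y=0$ and $t=1$.

*Step 1.* Put $r=\eta t/(4\sqrt n)$ and $\delta=r/(8\gamma)$. Apply (A) on $B(y,\gamma t)$ to find $\hat z$ with $\bar f(\hat z)\le\delta$. Then minimize $f$ to accuracy $\delta$ on each facet of the cube $\hat z+[-r,r]^n$.

If one of the points $x$ found on the facets satisfies $f(x)\le f(\hat z)+\delta$, then Lemma 2 applies to $\hat z$ and $x$. In that case restart the phase at the same level with $f_1$, $x_0$, $104\gamma$, $n-1$ and $\nu-1$. If the dimension becomes zero, the remaining point is a minimizer and we stop.

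Otherwise the convex set $M$ meets the cube and misses its boundary. Hence
$$\|\hat z-z\|\le\eta t/4\quad\text{for all }z\in M. \tag{6}$$

*Step 2.* Consider the symmetric convex set
$$\hat K=\{u\mid f(\hat z+tu)+f(\hat z-tu)-2f(\hat z)\le t\}.$$
Two queries provide a separation oracle for it, and we show in (b) that $\frac12B\subset\hat K\subset4\gamma B$. By (B), find an ellipsoid $E$ with $2E\subset\hat K\subset4n^2E$. By (C), draw independent points $\hat u_1,\dots,\hat u_P$, each within total variation $\kappa^{-19}$ of the uniform law on $\hat K$. Query the points $\hat z+t\hat u_i$, obtaining subgradients $g_i$. Renumber them so that $|\det(\tilde g_1,\dots,\tilde g_\nu)|$ is as large as possible.

*Step 3.* Put $y_1=\hat z$ and $s_k=\rho^kt$. For $k=1,\dots,J$, query the $\nu$ points
$$x_{ki}=y_k+s_k(\hat u_i+\xi_{ki}),\qquad i=1,\dots,\nu,$$
where the $\xi_{ki}$ are independent and uniform on $\beta E$. Let $\ell_{ki}$ be their cuts. Define $y_{k+1}$ by the linear system
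$$\ell_{ki}(y_{k+1})=b,\qquad i=1,\dots,\nu. \tag{7}$$
Here $b=0$ if $\nu=n$, and $b$ is a further unknown if $\nu=n+1$. If the system is singular, put $y_{k+1}=y_k$.

*Step 4.* Minimize $f$ on $B(y_{J+1},\gamma t')$ to accuracy $t'/4$. If the value found is at least $f(y_{J+1})-t'/2$, *accept* and return $y_{J+1}$. Otherwise *repair* the phase: apply (A) on $B(y,\gamma t)$ with accuracy $t'$ and return the result.

A point with $\bar f\le t'/2$ is always accepted. A point with $\bar f>t'$ is never accepted, since by (3) and convexity a move of length at most $\gamma t'$ towards $M$ lowers $f$ by at least $t'$. Thus the output of a phase is always correct. We must show that repairs are rare.

**(b) A monotone quantity.** Fix $z\in M$, and for $s>0$ put
$$h_s(u)=\frac{\bar f(z+su)}s,\qquad H_s(u)=h_s(u)+h_s(-u),$$
$$K_s=\{H_s\le1\},\qquad V(s)=\int(1-H_s(u))_+\,du.$$
Note that $\partial h_s(u)=\partial f(z+su)$. By convexity $h_s$ is nondecreasing in $s$, so $V$ is nonincreasing. Convexity also gives
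$$\frac{\operatorname{vol}K_s}{n+1}\le V(s)\le\operatorname{vol}K_s. \tag{8}$$
We always have $\frac12B\subset K_s$. If $s\ge\operatorname{diam}M$, then (3) gives $h_s(u)\ge(\|u\|-1)/\gamma$, so $K_s\subset2\gamma B$. Therefore
$$V(s)\le(8\gamma)^nV(s')\quad\text{for all positive }s,s'\ge\operatorname{diam}M. \tag{9}$$

Suppose that (6) holds, and put $K=K_t$ and $w=(\hat z-z)/t$. The function defining $\hat K$, divided by $t$, differs from $H_t$ by at most $\eta$. Hence
$$(1-\eta)K\subset\hat K\subset(1+\eta)K,\qquad w\in\eta K,\qquad E\subset K\subset8n^2E. \tag{10}$$
In particular $\hat K\subset4\gamma B$. The inclusion $\frac12B\subset\hat K$ follows from the Lipschitz condition.

Put $Q=8n^2$. Call a phase that reaches Step 2 *regular* if
$$V(t')\le(1+\Delta)V(Qt). \tag{11}$$
In (c) and (d) we prove that, conditionally on the past, a regular phase is repaired with probability at most $9/\kappa$. In these two parts $|\cdot|$ denotes the Euclidean norm with unit ball $E$, and also its dual norm. The vectors $e_1,\dots,e_n$ form an orthonormal basis for it.

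**(c) The sample in a regular phase.** By (8) and (11), $\operatorname{vol}K\le4n\operatorname{vol}K_{Qt}$. Lemma 1 gives $2K\subset QK_{Qt}$. Since $H_t(u)=QH_{Qt}(u/Q)$, we obtain $0\le h_s\le Q$ on $2K$ for all $s\le t$. Consequently,
$$|g|\le G:=16n^2\quad\text{if }g\in\partial h_s(u),\ u\in\tfrac32K,\ s\le t. \tag{12}$$

Put $u_i=\hat u_i+w$, so that $g_i\in\partial h_t(u_i)$. By (10), the set $\hat K+w$ lies between $(1-2\eta)K$ and $(1+2\eta)K$. The joint law of the $u_i$, before renumbering, is therefore within $P(\kappa^{-19}+4n\eta)\le1/\kappa$ of that of independent uniform points of $K$. At the cost of probability $1/\kappa$, we assume that they have this law. Below, $u$ is uniform on $K$. We establish four properties of the sample.

*The subgradients span.* Let $|v|=1$. On a line parallel to $v$, the function $(1-H_t)_+$ vanishes outside an interval of length $16n^2$. Its total variation is thus at least $1/(8n^2)$ times its integral. By Fubini's theorem and (8), $\mathbf E|\langle\nabla H_t(u),v\rangle|\ge1/(16n^3)$. Since $\nabla H_t(u)=\nabla h_t(u)-\nabla h_t(-u)$ and $K=-K$, it follows that
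$$\mathbf E|\langle\nabla h_t(u),v\rangle-b|\ge\frac{|v|}{32n^3}\quad\text{for all }v\in\mathbb R^n,\ b\in\mathbb R.$$
Now let $|v|^2+b^2=1$. If $|v|<1/(4G)$, the left side is at least $1/2$ by (12). In all cases it is therefore at least $1/(2048n^5)\ge8n\kappa^{-3}$.

So the second moment matrix of each $\tilde g_i$ is at least $64n^2\kappa^{-6}I$. As $|\tilde g_i|\le\kappa$, Chebyshev's inequality shows that $P^{-1}\sum_i\tilde g_i\tilde g_i^\top$ is within $\kappa^{-6}$ of this matrix in the Frobenius norm, except with probability at most $\kappa^{16}/P=1/\kappa$. Then $\max_{i\le P}|\langle\tilde g_i,v\rangle|\ge2\nu\kappa^{-3}|v|$ on $\mathbb R^\nu$. After the renumbering, Cramer's rule writes each $\tilde g_i$ as a combination of $\tilde g_1,\dots,\tilde g_\nu$ with coefficients in $[-1,1]$. Hence
$$\max_{i\le\nu}|\langle\tilde g_i,v\rangle|\ge2\kappa^{-3}|v|\quad\text{for all }v\in\mathbb R^\nu. \tag{13}$$

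*The points are interior.* Except with probability at most $2n\beta P\le1/\kappa$, all $u_i$ lie in $(1-2\beta)K$. Then
$$u_i+2\beta E\subset K\quad\text{for all }i. \tag{14}$$

*The second differences are small.* Put
$$D_j(u)=h_t(u+\sigma e_j)+h_t(u-\sigma e_j)-2h_t(u)\ge0.$$
On a chord of $K$ parallel to $e_j$, the integral of $D_j$ telescopes to two integrals of a first difference over intervals of length $\sigma$. By (12) it is at most $2G\sigma^2$. Lemma 1 now gives $\mathbf E\sum_jD_j(u)\le n^2G\sigma^2\le\kappa^2\sigma^2$. Except with probability at most $P\kappa^2\sigma^2/\zeta=1/\kappa$, we have
$$D_j(u_i)\le\zeta\quad\text{for all }i,j. \tag{15}$$

*The function changes little.* Put $\psi=h_t-h_{t'}\ge0$. By (8) and (11),
$$\int_K\psi\le\int_K(H_t-H_{t'})\le V(t')-V(t)\le\Delta\operatorname{vol}K.$$
Let $\psi_1(u)$ be the mean of $\psi\mathbf 1_K$ over $E(u):=u+(1+1/n)\beta E$. Both $\mathbf E\psi(u)$ and $\mathbf E\psi_1(u)$ are at most $\Delta$. Except with probability at most $2/\kappa$, we have
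$$\sum_{i\le P}\big(\psi(u_i)+\psi_1(u_i)\big)\le\kappa^{18}\Delta\le\zeta. \tag{16}$$

Thus (13)–(16) hold together with probability at least $1-6/\kappa$. Fix such a sample.

**(d) Step 3 in a regular phase.** We first show that
$$|g'-g_i|\le\kappa^{-3}\quad\text{if }g'\in\partial h_s(u'),\ |u'-u_i|\le2\beta,\ t'\le s\le t. \tag{17}$$
Let $e=\pm e_j$. By (15) and the subgradient inequality at $u_i$,
$$h_t(u_i+\sigma e)\le h_t(u_i)+\sigma\langle g_i,e\rangle+\zeta.$$
By monotonicity in $s$, (12) and (16),
$$h_t(u_i+\sigma e)\ge h_s(u')+\langle g',u_i+\sigma e-u'\rangle\ge h_t(u_i)-\zeta-4G\beta+\sigma\langle g',e\rangle.$$
Since $4G\beta\le\zeta$, we get $\langle g'-g_i,e\rangle\le3\zeta/\sigma=3\kappa^{-4}$. This proves (17).

Call $y_k$ *centred* if $|y_k-z|\le\kappa^{-30}s_k$. By (10), $|w|\le\kappa^{-30}\rho$, so $y_1$ is centred. Suppose that $y_k$ is centred and $k\le J$. The point
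$$u_i'=\frac{x_{ki}-z}{s_k}=u_i+\xi_{ki}+\frac{y_k-z}{s_k}-w$$
is then uniform on a ball of radius $\beta$ contained in $E(u_i)$. Its density is at most $(1+1/n)^n<3$ times the uniform density on $E(u_i)$.

Let $g_i'$ be the subgradient returned at $x_{ki}$, and write $s=s_k$. The subgradient inequality gives $2h_{2s}(u_i')\ge h_s(u_i')+\langle g_i',u_i'\rangle$. As $2s\le s_{k-1}$,
$$0\le f_*-\ell_{ki}(z)=s\big(\langle g_i',u_i'\rangle-h_s(u_i')\big)\le2s\,(h_{s_{k-1}}-h_{s_k})(u_i').$$
By (13) and (17), $\max_{i\le\nu}|\langle\tilde g_i',v\rangle|\ge\kappa^{-3}|v|$ on $\mathbb R^\nu$. So (7) is nonsingular. It can be written as
$$\langle g_i',y_{k+1}-z\rangle-(b-f_*)=f_*-\ell_{ki}(z),$$
and hence
$$|y_{k+1}-z|\le2\kappa^3s_k\max_{i\le\nu}(h_{s_{k-1}}-h_{s_k})(u_i').$$
Thus $y_{k+1}$ is centred unless this maximum exceeds $\kappa^{-34}\rho$. By Markov's inequality, the conditional probability of that event is at most $3\kappa^{34}/\rho$ times the sum, over $i\le\nu$, of the means of $h_{s_{k-1}}-h_{s_k}$ on $E(u_i)$.

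These means telescope in $k$. By (14) and (16), the probability that some $y_k$ is not centred is at most
$$3\kappa^{34}\rho^{-1}\sum_{i\le\nu}\psi_1(u_i)\le3\kappa^{52}\Delta/\rho=3/\kappa.$$
If $y_{J+1}$ is centred, then $(y_{J+1}-z)/s_{J+1}\in K$. Hence $\bar f(y_{J+1})\le s_{J+1}\le t'/2$, and the point is accepted. This proves the bound $9/\kappa$.

**(e) The number of queries.** From now on, $n$, $\nu$ and $\gamma$ have their original values. There are at most $n$ reductions of dimension. So all error bound constants that occur are at most $\gamma'=104^n\sqrt n\,\gamma$, and it suffices to reach the level $2^{-n}\varepsilon$. This takes at most
$$1+\frac{L+n}{J\log(1/\rho)}$$
completed phases, and at most $n$ interrupted ones.

Take $\kappa=100\lceil T\rceil^2$, so that $\kappa\ge\log(8\gamma')$ and $\kappa\ge\log^2L$. By (A)–(C), Steps 1 and 2 and the test in Step 4 use at most $\kappa^{c_1}$ queries, where $c_1\ge1$ is an absolute integer constant. Take $J=\kappa^{c_1+1}$. Step 3 uses at most $\nu J$ queries, and a repair uses $O(nJ\log L)$.

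Consider the phases that reach Step 2 between two reductions of dimension. By (6), all but the last of them have $t'\ge\operatorname{diam}M$. Since $Q<\rho^{-J}$, each number belongs to at most two of their intervals $[t',Qt]$. By (9), at most $1+2n\kappa/\Delta$ of these phases are not regular.

The expected total number of queries is therefore at most
$$\frac{\nu L}{\log(1/\rho)}\Big(1+O\Big(\frac{\log L}\kappa\Big)\Big)+\frac{\kappa^{c_2}}\rho,$$
where $c_2$ and the implied constant are absolute. Choose $\rho=\kappa^{c_2+1}/L$. For $c$ large enough, the assumption $L\ge T^c$ gives $\rho\le L^{-1/2}$. The last term is at most $L/\log^2L$, and $\log(1/\rho)=\log L-O(\log T)$. The theorem follows. ■

**Remark 1** Solving the equations of several cuts, as in (7), is the basic operation of Charisopoulos and Davis (2024). The quantity $V$ takes the place of their semismoothness assumption. It plays the part that the slope plays in Radzik (1992). The proof allows arbitrary solution sets and an arbitrary choice of subgradients. We have not tried to make $c$ small.

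The bound of Theorem 1 cannot be improved asymptotically.

**THEOREM 2** *Let $\dim X=n$.*

(i) *There is an absolute constant $c$ such that, for $\gamma\ge6n$,*
$$N(X,\gamma,\varepsilon)\ge\frac{\nu L}{\log L}\Big(1-c\,\frac{\log T}{\log L}\Big).$$

(ii) *For fixed $X$ and $\gamma>1$, as $\varepsilon\to0$,*
$$N(X,\gamma,\varepsilon)\ge\frac{\nu L}{\log L}\Big(1-O\Big(\frac{\log\log L}{\log L}\Big)\Big).$$

*Both bounds hold already for polyhedral functions with a unique minimizer.*

*Proof.* Choose $A$ satisfying (4) with $\lambda<\gamma$. In Lemma 4 take
$$\theta=\frac{1-\lambda/\gamma}L,\qquad\tau=\frac1{m\nu^2\log L},\qquad q=\Big\lfloor\frac L{\log(2/\rho)}\Big\rfloor.$$
Since $q\le L$, we have $\alpha_{q+1}\ge1-q\theta\ge\lambda/\gamma$. Hence $\bar f(x)\ge\|x-z\|/\gamma$, and every function of the construction belongs to the class considered. Also $(\rho/2)^q\ge\varepsilon$. We obtain
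$$N(X,\gamma,\varepsilon)\ge\nu\Big(1-\frac1{\log L}\Big)\left\lfloor\frac L{\log\big(32\lambda m\nu^2L\log L/(1-\lambda/\gamma)\big)}\right\rfloor, \tag{18}$$
which is trivial if $q=0$. This gives (ii).

For (i), let $(e_i,e_i^*)$ be an Auerbach basis of $X$, and take
$$A=\Big\{e_1^*,\dots,e_n^*,-\frac1n\sum_ie_i^*\Big\}.$$
The coordinates $x_i$ of $x$ satisfy
$$\|x\|\le\sum_i|x_i|=2\sum_i(x_i)_+-\sum_ix_i\le3np(x).$$
So we may take $\lambda=3n\le\gamma/2$, and $m\le(n+1)^2$. The denominator in (18) is then $\log L+O(\log T)$ with an absolute implied constant. ■

Combining the two theorems, we obtain the result announced in the introduction.

**COROLLARY 1** *For every $n$-dimensional normed space $X$ and every $\gamma>1$,*
$$\lim_{\varepsilon\to0}\frac{\log L}L\,N_0(X,\gamma,\varepsilon)=n,\qquad\lim_{\varepsilon\to0}\frac{\log L}L\,N_1(X,\gamma,\varepsilon)=n+1.$$
*Moreover, there is an absolute constant $c$ such that, if $\gamma\ge6n$ and $L\ge(2n\log(2\gamma))^c$, then*
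$$\frac12\,\frac{\nu L}{\log L}\le N(X,\gamma,\varepsilon)\le\frac32\,\frac{\nu L}{\log L}.$$

**Remark 2** The condition $\gamma>1$ is needed. In a Euclidean space, the members of $\mathcal F_0(X,1)$ are distance functions, and one query reveals a solution.

For systems in fixed dimension, the order $L/\log L$ does not require randomization.

**THEOREM 3** *Fix an $n$-dimensional normed space $X$ and $\gamma\ge1$. As $\varepsilon\to0$, a deterministic method reaches $f\le\varepsilon$ for every $f\in\mathcal F_0(X,\gamma)$ with at most*
$$\Big(\frac{n(n+1)}2+o(1)\Big)\frac L{\log L}$$
*queries.*

*Proof.* Again we may assume that $X$ is Euclidean and $f(0)\le1$. In this proof, constants depend only on $n$ and $\gamma$, and $\rho>0$ is sufficiently small.

Polyak's step $x^+=x-f(x)g/\|g\|^2$ satisfies $\|x^+-z\|^2\le\|x-z\|^2-f(x)^2$ for all $z\in M$. Repeated from $x$, these steps stay in $B(x,2\gamma f(x))$, and each multiplies $d(\cdot,M)^2$ by at most $1-\gamma^{-2}$.

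A *round* starts at a queried point $y_0$ with $t=f(y_0)>0$. Let $\ell_i$ be the cut at $y_i$, let $g_i$ be its gradient, and let $p_i$ be the component of $g_i$ orthogonal to $g_0,\dots,g_{i-1}$. For $i=0,1,\dots$, apply the first of the following rules whose condition holds.

1. If $f(y_i)\le\rho t$, end the round at $y_i$.
2. If $\|p_i\|<1/(6\gamma)$, declare a *failure*, make Polyak steps from $y_i$ until $f\le\rho^2t$, and end the round there.
3. Otherwise query $y_{i+1}=y_i-f(y_i)p_i/\|p_i\|^2$.

Note that $\ell_j(y_i)=0$ for $j<i$, and that $\|y_{i+1}-y_i\|\le6\gamma f(y_i)$. A round uses at most $n$ new queries, and $O(\log(1/\rho))$ more in case of failure. If the rounds are continued indefinitely, all points queried from $y_0$ onwards lie in $B(y_0,c_1t)$. They converge to, or end at, some $z\in M$.

Consider a failure at $y_i$. Since $f(y_i)>\rho t$,
$$\|y_i-z\|\le2\gamma f(y_i)+c_1\rho^2t\le3\gamma f(y_i).$$
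Write $g_i=p_i+\sum_{j<i}a_jg_j$. The $a_j$ are bounded by a constant, because $\|g_j\|\le1$ and $\|p_j\|\ge1/(6\gamma)$ for $j<i$. We have
$$f(y_i)\le\langle g_i,y_i-z\rangle\le\tfrac12f(y_i)-\sum_{j<i}a_j\ell_j(z).$$
Since all $\ell_j(z)\le0$, some cut $\ell$ of this round satisfies $\ell(z)\le-c_2\rho t$. Select it, and denote its point and gradient by $x$ and $g$.

A cut $\ell'$ selected at a later failure, with gradient $g'$, satisfies $\ell'(z)\ge-2c_1\rho^2t$. From $\ell'(x)\le f(x)=\ell(x)$ we get
$$\langle g-g',x-z\rangle\ge\ell'(z)-\ell(z)\ge c_2\rho t/2.$$
As $\|x-z\|\le2c_1t$, there is a unit vector $v$ with $\langle g-g',v\rangle\ge c_3\rho$ for all later $g'$. The cap
$$\{g+u\mid u\in B,\ \langle u,v\rangle>1-c_3\rho\}$$
misses all the later balls $g'+B$. The caps of different failures are thus disjoint subsets of $2B$, each of volume at least $c_4\rho^{(n+1)/2}$.

The total number of queries is therefore at most
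$$1+n\Big\lceil\frac L{\log(1/\rho)}\Big\rceil+O\big(\rho^{-(n+1)/2}\log(1/\rho)\big).$$
It remains to choose $\rho^{-(n+1)/2}=L/\log^3L$. ■

**Remark 3** This method is a variant of the one in Charisopoulos and Davis (2024). The new part is the count of failures, which uses caps of an outer parallel body in the manner of Dudley (1974). For $\gamma>1$, Theorems 2 and 3 place the deterministic leading constant between $n$ and $n(n+1)/2$. We do not determine it for $n\ge2$.

Both the Lipschitz form of the error bound and the finite dimension are essential.

**THEOREM 4** (i) *Let $\dim X<\infty$ and $0<\mu\le1$. Replace (3), in the definition of $\mathcal F_0$, by the Hölder error bound*
$$\min\{d(x,M),d(x,M)^{1+\mu}\}\le64f(x).$$
*Then the randomized complexity has exact order $L$, with constants depending on $X$ and $\mu$.*

(ii) *If $X$ is an infinite-dimensional Banach space and $\gamma\ge10$, then $N_0(X,\gamma,\varepsilon)\ge L/4-2$.*

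*Proof.* (i) The upper bound follows from (A). For the lower bound, use Lemma 4 with $\nu=n$, $\lambda=2$ and $\theta=1/2$. Fix $\tau$ so small that $m\nu^2\tau\le1/2$ and $\rho^\mu\le1/2$. Only the error bound needs checking.

Put $a=p(x-z)$. Let $k\le q$ be the least index with $a\ge16r_{k+1}$, or let $k=q+1$ if there is none. By (5) and the definition of $\varphi_{q+1}$, we have $f(x)\ge\alpha_ka/2$. If $k>1$, then $a<8\rho^{k-1}$, so $\alpha_k\ge\rho^{\mu(k-1)}\ge(a/8)^\mu$. Since $a\ge\|x-z\|/2$, the required inequality follows.

(ii) We adapt the resisting oracle of Nemirovskii and Yudin (1983). Fix a method and put $q=\lfloor L/2\rfloor-2$, which we may assume positive. Let $\delta=1/(48q)$, $\alpha_k=1/6-2(k-1)\delta$ and $y_1=0$. For $k\le q$ we construct functions
$$\varphi_k(x)=4^{-k-1}-\langle g_k,x-y_k\rangle+\alpha_k\|x-y_k\|.$$

Suppose that $\varphi_1,\dots,\varphi_{k-1}$ and $y_k$ have been chosen. Let $x_1,\dots,x_k$ be the random queries made when the $j$-th answer is taken from $\frac67\max_{i\le j}\varphi_i$. By the Josefson–Nissenzweig theorem (Diestel, 1984, Chapter XII), $X^*$ contains a weak* null sequence of unit vectors. By dominated convergence, one of them, $g_k$, satisfies
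$$|\langle g_k,x_j-y_k\rangle|\le\delta\|x_j-y_k\|\quad\text{for all }j\le k \tag{19}$$
with probability at least $1-1/(2q)$. Choose $w_k\in B_X$ with $\langle g_k,w_k\rangle\ge5/6$, and put $y_{k+1}=y_k+4^{-k}w_k$.

Let $z=y_{q+1}$, $\varphi_{q+1}=\frac18\|\cdot-z\|$ and $f=\frac67\max_{k\le q+1}\varphi_k$. For $k\le q$ we have $\varphi_k(z)\le4^{-k}(\frac14-\frac12+\frac29)<0$. Hence $f\in\mathcal F_0(X,10)$.

With probability at least $1/2$, (19) holds for every $k$. Since $\|y_k-y_j\|\le\frac43(4^{-j}-4^{-k})$, we then have, for $j<k\le q+1$,
$$\varphi_k(x_j)<4^{-j-1}+(\alpha_j-\delta)\|x_j-y_j\|\le\varphi_j(x_j).$$
By locality, $x_1,\dots,x_q$ are the actual queries on $f$, and $f(x_j)\ge\frac67\,4^{-q-1}>\varepsilon$. So $N_0\ge q/2\ge L/4-2$. ■

## 4. Applications to constrained convex systems

We return to system (1), and assume that $S^{-1}(\bar y)$ is closed and $M\cap B_X\ne\emptyset$. The function $d(\bar y,S(\cdot))$ may be infinite or fail to be Lipschitz, so we use the residual
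$$\phi(x)=\max\Big\{d(x,C),\ \inf_{(u,v)\in\operatorname{gr}S}\big(\|x-u\|+\|v-\bar y\|\big)\Big\}.$$
Song (2007, Theorem 2) proved that (2) holds for some constant if and only if, for some $\gamma>0$,
$$B_{X^*}\cap N_M(u)\subset\gamma\big[B_{X^*}\cap N_C(u)+D^*S(u,\bar y)(B_{Y^*})\big]\quad\text{for all }u\in\operatorname{bd}M. \tag{20}$$
Here $X$ is a Banach space, $N_M$ and $N_C$ denote normal cones, and $D^*S$ is the coderivative of $S$.

**THEOREM 5** *Let $\dim X=n$, and suppose that system (1) satisfies the assumptions above and (20). Given a constant $\gamma$ for which (2) holds, a randomized method finds a point within distance $\varepsilon$ of $M$ with an expected number of queries to $\phi$ at most*
$$(n+o(1))\frac L{\log L}\qquad(\varepsilon\to0).$$
*The term $o(1)$ depends only on $n$, $\gamma$ and $\varepsilon$.*

*Proof.* The function $\phi$ is convex and 1-Lipschitz, and it vanishes on $M$. If $t>\phi(x)$, there is $(u,v)\in\operatorname{gr}S$ with $\|x-u\|+\|v-\bar y\|<t$. Then $d(u,C)<2t$ and $d(\bar y,S(u))<t$, so (2) gives $d(x,M)\le(1+2\gamma)t$. Hence $\phi\in\mathcal F_0(X,1+2\gamma)$. Apply Theorem 1 with accuracy $\varepsilon/(1+2\gamma)$. ■

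For a system of convex 1-Lipschitz inequalities
$$M=\{x\in C\mid f_i(x)\le0,\ i=1,\dots,k\}, \tag{21}$$
one can use the residual $\max\{d(\cdot,C),f_1,\dots,f_k\}$ directly, with no change in $\gamma$. The functions in Theorem 2 with $f_*=0$ are residuals of this form, with $C=X$ and affine $f_i$. This yields the following conclusion.

**COROLLARY 2** *Fix an $n$-dimensional normed space and $\gamma>1$. Consider all systems (21), with any finite number of inequalities, that have a solution in $B_X$ and a global error bound with constant $\gamma$. If they are accessed through queries to the residual, the randomized complexity of reaching residual $\varepsilon$ is asymptotic to $nL/\log L$. The same holds for the subclass of linear inequality systems with $C=X$.*

## References

Braun, G., Guzmán, C. and Pokutta, S. (2017) Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* **63**, 4709-4724.

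Burke, J.V. and Ferris, M.C. (1993) Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* **31**, 1340-1359.

Charisopoulos, V. and Davis, D. (2024) A superlinearly convergent subgradient method for sharp semismooth problems. *Math. Oper. Res.* **49**, 1678-1709.

Diestel, J. (1984) *Sequences and Series in Banach Spaces.* Springer-Verlag, New York.

Dudley, R.M. (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227-236.

Dyer, M., Frieze, A. and Kannan, R. (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* **38**, 1-17.

Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, Berlin.

Hoffman, A.J. (1952) On approximate solutions of systems of linear inequalities. *J. Research Nat. Bur. Standards* **49**, 263-265.

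Kannan, R., Lovász, L. and Simonovits, M. (1997) Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* **11**, 1-50.

Nemirovskii, A.S. and Nesterov, Yu.E. (1985) Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* **25**, 21-30.

Nemirovskii, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

Polyak, B.T. (1969) Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **9**, 14-29.

Radzik, T. (1992) Newton's method for fractional combinatorial optimization. In: *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, IEEE, 659-669.

Song, W. (2007) Error bounds for convex constrained systems in Banach spaces. *Control and Cybernetics* **36**, No. 3.

Wang, A.L. (2025) Optimal subgradient methods for Lipschitz convex optimization with error bounds. Preprint, arXiv:2512.13863.

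Zheng, X.Y. and Ng, K.F. (2007) Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. *SIAM J. Optim.* **18**, 437-460.
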